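# A Short Consistency Proof for Direct Estimators of Density Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many measures of separation between two distributions are averages of a function of the class posterior. Wisler, Berisha, Spanias and Hero estimate such averages from the label counts in $k$-nearest neighbor neighborhoods. Their main theorem states that the estimator is consistent in mean square for arbitrary densities. Because the posterior need not be continuous, the standard routes to this theorem use either Stone's cone lemma or the Lebesgue differentiation theorem. We give a self-contained proof that uses neither. It consists of a pigeonhole count, one integral estimate and the triangle inequality. It also covers the case in which $k$ and the sample size grow together.

## I. Introduction

Divergences and the Bayes error rate describe how far apart two class distributions are, and in practice they must be estimated from labeled samples. Wisler, Berisha, Spanias and Hero [1] proposed a single estimator for a large family of such quantities. It is a weighted sum of the frequencies with which each label count occurs among the $k$-nearest neighbor ($k$-NN) neighborhoods of the sample. Their main result [1, Theorem 2] is that this estimator is consistent, with no smoothness, boundedness or support condition on the densities.

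The difficulty is that the posterior $\eta$ is only measurable, so nearby points need not have similar posteriors. There are two standard ways to deal with this:

1. Cover the space by cones, bound how often a point can serve as a neighbor, and use that bound to replace $\eta$ by a continuous function [2], [3].
2. Express averages over neighbors through averages over balls, and apply the Lebesgue differentiation theorem [4], which itself rests on a covering lemma.

In this paper we observe that both can be avoided when the data have a density, as they do in [1]. By the pigeonhole principle, most of the $N$ neighborhoods fit in balls of one deterministic radius, of order $(k/N)^{1/d}$. Where the density is bounded, such a ball holds only $O(k)$ points on average. We can therefore sum over the whole ball and ignore which of its points are neighbors. The expectation of this sum involves just two independent points, and it tends to zero because translation is continuous in $L^1$.

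Section II fixes the notation. Section III states the results, which are proved in Appendices A–C. Section IV discusses individual basis functions when $k$ grows, and Section V concludes.

### A. Related Work

The proof in [1] follows the first route. It couples the labels to auxiliary ones, invokes [3, Lemma 5.4], computes a second moment for each basis function, and applies Bernstein's approximation theorem. The second route is due to Devroye [4] and was developed for metric spaces in [5], [6]. Recently, Györfi, Pestov, Walk and Weiss [7] weakened Stone's domination condition, but they still verify it in Euclidean space with cones. They also point out that good approximation at a common radius does not in general control a radius that depends on the query. In our setting, truncating the density removes this obstacle.

The conclusion of our Lemma 1 is classical: versions of it hold for every distribution on $\mathbb R^d$ [2]–[4]. Its ingredients also have precedents. The closest is the work of Cesari and Colomboni [8], who split the 1-NN error at a deterministic radius and use a union bound inside the ball. Their radius depends on the query, which is assumed to be a Lebesgue point. Counting sparse grid cells is the usual way to bound neighbor distances when $\eta$ is Lipschitz [9, Ch. 19]. Moore and Yackel [10] compared $k$-NN and fixed-bandwidth density estimates, and continuity of translation is a standard tool for kernel smoothing. Our contribution is to combine these ideas so that no covering lemma is needed. We are not aware of an earlier proof that does so.

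Noshad, Moon, Yasaei Sekeh and Hero [11] study a closely related estimator, written as an average over sample points as in (6) below. They obtain rates for Hölder densities bounded above and below, using Poissonization and the Efron–Stein inequality.

## II. Problem Setup

Let $(\mathbf x_i,y_i)$, $1\le i\le N$, be i.i.d. pairs in $\mathbb R^d\times\{0,1\}$, with class priors $p_0,p_1$ and arbitrary class densities $f_0,f_1$. Put

$$
f=p_0f_0+p_1f_1,\qquad \eta=\frac{p_1f_1}{f},\qquad \eta_i=\eta(\mathbf x_i),
$$

with $\eta=0$ where $f=0$. Given $\mathbf X=(\mathbf x_1,\dots,\mathbf x_N)$, the labels are independent Bernoulli variables with means $\eta_i$. The quantity to be estimated is

$$
G(f_0,f_1)=\int g(\eta(\mathbf x))f(\mathbf x)\,d\mathbf x=E[g(\eta_1)].
$$

For $1\le k\le N$, let $\mathcal N_i$ consist of $i$ and the indices of the $k-1$ nearest neighbors of $\mathbf x_i$. Distance ties have probability zero. The radius and the label count of this neighborhood are

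$$
R_i=\max_{j\in\mathcal N_i}\|\mathbf x_j-\mathbf x_i\|,\qquad \Phi_i=\sum_{j\in\mathcal N_i}y_j .
$$

We use two elementary facts. First, every integrable $u$ satisfies

$$
\int|u(\mathbf x+\mathbf z)-u(\mathbf x)|\,d\mathbf x\to0\quad\text{as }\mathbf z\to\mathbf 0. \tag{1}
$$

This is clear for indicators of boxes, and their linear combinations are dense in $L^1$.

Second, write $\|Z\|_2=E[Z^2]^{1/2}$. If the pairs $(Z_i,\eta_i)$ are identically distributed and $\phi$ is continuous on $[0,1]$, then

$$
\Big\|\frac1N\sum_{i=1}^N Z_i-E[\phi(\eta_1)]\Big\|_2\le\|Z_1-\phi(\eta_1)\|_2+\frac{\max|\phi|}{\sqrt N}. \tag{2}
$$

To see this, add and subtract the i.i.d. average $\frac1N\sum_i\phi(\eta_i)$ and apply the triangle inequality. The $Z_i$ need not be independent.

## III. Consistency of the Graph-theoretic Estimator

The following lemma says that a typical neighborhood is small and that the posterior varies little across it on average. It is proved in Appendix A.

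**Lemma 1.** *Let $\Delta=\frac1k\sum_{j\in\mathcal N_1}|\eta_j-\eta_1|$. Whenever $k/N\to0$, we have $R_1\to0$ in probability and $E[\Delta]\to0$.*

The basis statistics of [1] and their population counterparts are

$$
\rho_{r,k,N}=\frac1N\sum_{i=1}^N\mathbf 1\{\Phi_i=r\},\qquad H_{r,k}=E[h_{r,k}(\eta_1)],
$$

where $h_{r,k}(a)=\binom kr a^r(1-a)^{k-r}$. The next two theorems are numbered as in [1] and are proved in Appendices B and C.

**Theorem 1.** *For all integers $k\ge1$ and $0\le r\le k$, we have $\rho_{r,k,N}\to H_{r,k}$ in $L^2$ as $N\to\infty$.*

**Theorem 2 (main theorem).** *Let $g$ be continuous on $[0,1]$, and define*

$$
\hat G_{k,N}=\sum_{r=0}^k g\Big(\frac rk\Big)\rho_{r,k,N}. \tag{3}
$$

*Then*

$$
\lim_{k\to\infty}\lim_{N\to\infty}E\big[(\hat G_{k,N}-G(f_0,f_1))^2\big]=0. \tag{4}
$$

*Moreover, along every sequence with $k\to\infty$ and $k/N\to0$,*

$$
E\big[(\hat G_{k,N}-G(f_0,f_1))^2\big]\to0. \tag{5}
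$$

Statement (4) is the one proved in [1]. Statement (5) covers the way $k$ is chosen in [1, Section IV]. We obtain both by summing (3) over the sample points instead of over $r$:

$$
\hat G_{k,N}=\frac1N\sum_{i=1}^N g\Big(\frac{\Phi_i}{k}\Big). \tag{6}
$$

By (2), it then suffices to examine a single neighborhood. Neither auxiliary labels nor Bernstein's theorem is needed. Theorem 1 serves only to show that the inner limit in (4) exists.

## IV. Considerations for Growing $k$

Theorem 1 is stated in [1] as a limit in $N$, with the proviso that $k/N\to0$. Its right side depends on $k$, and we take $k$ to be fixed, which is how the theorem is used there. One may also ask whether $\rho_{r,k,N}-H_{r,k}\to0$ when $k$ grows with $N$. This requires an extra hypothesis.

**Proposition 1.** *Consider sequences with $k\to\infty$ and $k/N\to0$.*

*(a) If $0<\eta_1<1$ almost surely, then $\max_r\|\rho_{r,k,N}-H_{r,k}\|_2\to0$ along every such sequence.*

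*(b) There are densities on $\mathbb R$ and such a sequence for which $\rho_{0,k,N}\to0$ in probability, although $H_{0,k}\ge\frac12$ for all $k$.*

The proof is in Appendix D. Theorem 2 does not depend on this proposition and needs no extra hypothesis.

## V. Conclusion

The estimator of [1] can be shown to be consistent for arbitrary densities by replacing each neighborhood with a ball of one common radius. A pigeonhole count justifies the replacement, and continuity of translation controls the result. The argument uses the existence of a density, so it does not replace Stone's theorem for singular distributions.

## Appendix A: Proof of Lemma 1

Fix $M,L>0$ and put

$$
A=\{\mathbf x:\|\mathbf x\|\le M,\ f(\mathbf x)\le M\},\qquad t=(Lk/N)^{1/d}.
$$

Since $t\to0$, we may assume $t\le1$.

Partition $\mathbb R^d$ by a grid of cubes of diameter $t$. At most $Ct^{-d}$ cubes meet $A$, where $C=(2M\sqrt d+2)^d$. If $R_i>t$, the cube containing $\mathbf x_i$ holds fewer than $k$ sample points. Hence at most $Ckt^{-d}=CN/L$ indices $i$ satisfy both $\mathbf x_i\in A$ and $R_i>t$. By symmetry,

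$$
P[\mathbf x_1\notin A\ \text{ or }\ R_1>t]\le P[\mathbf x_1\notin A]+\frac CL=:\varepsilon. \tag{7}
$$

Choosing first $M$ and then $L$ large makes $\varepsilon$ as small as we wish. Since $t\to0$, this proves that $R_1\to0$ in probability.

On the event in (7), use $\Delta\le1$. Off that event, enlarge the sum defining $\Delta$ to all $j$ with $\|\mathbf x_j-\mathbf x_1\|\le t$. The term $j=1$ vanishes, so

$$
\begin{aligned}
E[\Delta]&\le\varepsilon+\frac{N-1}{k}\int_{\|\mathbf z\|\le t}\int_A|\eta(\mathbf x+\mathbf z)-\eta(\mathbf x)|\,f(\mathbf x+\mathbf z)f(\mathbf x)\,d\mathbf x\,d\mathbf z\\
&\le\varepsilon+2^dLM\sup_{\|\mathbf z\|\le t}\int|\eta(\mathbf x+\mathbf z)-\eta(\mathbf x)|\,f(\mathbf x+\mathbf z)\,d\mathbf x .
\end{aligned}
$$

Here we used that $f\le M$ on $A$ and that the ball has volume at most $(2t)^d=2^dLk/N$. Since $0\le\eta\le1$, the last integrand is at most

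$$
|(\eta f)(\mathbf x+\mathbf z)-(\eta f)(\mathbf x)|+|f(\mathbf x+\mathbf z)-f(\mathbf x)|.
$$

By (1), the supremum tends to zero. Thus $\limsup E[\Delta]\le\varepsilon$, and $\varepsilon$ is arbitrarily small. ∎

## Appendix B: Proof of Theorem 1

Let $Z_i=P[\Phi_i=r\mid\mathbf X]$. The probability of $r$ successes in $k$ independent trials is affine in each success probability and lies in $[0,1]$. It is therefore 1-Lipschitz in each of them. Replacing every $\eta_j$, $j\in\mathcal N_1$, by $\eta_1$ gives

$$
|Z_1-h_{r,k}(\eta_1)|\le k\Delta .
$$

Since $k$ is fixed and $\Delta\le1$, Lemma 1 and (2) show that $\frac1N\sum_iZ_i\to H_{r,k}$ in $L^2$.

Given $\mathbf X$, the variables $\mathbf 1\{\Phi_i=r\}-Z_i$ are centered and bounded by 1 in absolute value. Two of them are conditionally independent when their neighborhoods are disjoint. Expanding the square therefore gives

$$
E\Big[\Big(\rho_{r,k,N}-\frac1N\sum_iZ_i\Big)^2\Big]\le\frac1N+P\big[\|\mathbf x_1-\mathbf x_2\|\le R_1+R_2\big].
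$$

The right side tends to zero, because $R_1,R_2\to0$ in probability, while $\|\mathbf x_1-\mathbf x_2\|$ is almost surely positive and does not depend on $N$. ∎

The last step adapts the second-moment idea of [1]. We require disjoint neighborhoods because two points can share a neighbor even when neither is a neighbor of the other.

## Appendix C: Proof of Theorem 2

Given $\mathbf X$, the variable $\Phi_1/k$ has variance at most $1/(4k)$ and mean within $\Delta$ of $\eta_1$. Hence

$$
E\Big|\frac{\Phi_1}{k}-\eta_1\Big|\le\frac1{2\sqrt k}+E[\Delta].
$$

Fix $\varepsilon>0$. Since $g$ is bounded and uniformly continuous, there is a $K$ such that $|g(a)-g(b)|^2\le\varepsilon+K|a-b|$ for all $a,b\in[0,1]$. Apply (2) to (6), with $Z_i=g(\Phi_i/k)$ and $\phi=g$, and square:

$$
E\big[(\hat G_{k,N}-G(f_0,f_1))^2\big]\le2\varepsilon+\frac K{\sqrt k}+2K\,E[\Delta]+\frac{2\max|g|^2}{N}.
$$

By Lemma 1, the right side tends to $2\varepsilon$ when $k\to\infty$ and $k/N\to0$. This proves (5).

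For fixed $k$, the left side has a limit as $N\to\infty$ by Theorem 1 and (3). By Lemma 1, that limit is at most $2\varepsilon+K/\sqrt k$. Letting $k\to\infty$ and then $\varepsilon\to0$ proves (4). ∎

## Appendix D: Proof of Proposition 1

(a) We have $|1-p+pe^{\mathrm i\theta}|^2=1-2p(1-p)(1-\cos\theta)$. By Fourier inversion, a sum of independent Bernoulli variables with total variance $v$ therefore takes each value with probability at most

$$
\psi(v)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v(1-\cos\theta)}\,d\theta .
$$

This function is at most 1 and tends to zero as $v\to\infty$. The conditional variance $V$ of $\Phi_1$ given $\mathbf X$ is at least $k(\eta_1(1-\eta_1)-\Delta)$, so $V\to\infty$ in probability by Lemma 1. Since $\rho_{r,k,N}$ and $H_{r,k}$ lie in $[0,1]$,

$$
\|\rho_{r,k,N}-H_{r,k}\|_2^2\le P[\Phi_1=r]+H_{r,k}\le E[\psi(V)]+E\big[\psi\big(k\eta_1(1-\eta_1)\big)\big].
$$

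The right side does not depend on $r$ and tends to zero.

(b) Let $f$ be uniform on $[0,1)$. Let $\eta$ be the indicator of a dense open subset of $(0,1)$ of measure at most $\frac12$. Then $H_{0,k}=P[\eta_1=0]\ge\frac12$ for every $k$.

For $m\ge6$, cut $[0,1)$ into $m$ equal half-open intervals. By the law of large numbers, there is an $N_m$ such that for every $N\ge N_m$, with probability at least $1-1/m$, each interval contains a point of class 1 and at most $2N/m$ points in all.

On this event, at most $6N/m$ sample points lie within distance $1/m$ of any $\mathbf x_i$, and one of them has class 1. Hence $\rho_{0,k,N}=0$ for $k=\lceil6N/m\rceil$. Take the $N_m$ strictly increasing, with $N_m\ge m^2$, and use this $k$ for $N_m\le N<N_{m+1}$. Then $k\to\infty$, $k/N\to0$, and $P[\rho_{0,k,N}=0]\to1$. ∎
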